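\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmtn}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dfc}{\operatorname{def}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Asymptotic Bayes equivalence under sparsity between correlated normal test statistics and independent ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a sparse multiple testing model with correlated normal statistics can be replaced by one with independent statistics. The effects follow the two groups prior of \cite{bogdan}, with a proportion $p\to0$ of signals and a signal to noise ratio $u$, where $1\le u=O(\log(1/p))$. The covariance matrix is known and unstructured. It satisfies a regularity condition which holds for all correlation matrices whose smallest eigenvalue is bounded away from zero. Experiments are indexed by the vector of effects and compared in Le Cam's distance averaged over the prior. We prove that the model is asymptotically equivalent to some experiment with independent coordinates, normal or not, if and only if the sum of all squared partial correlations is $o(\sqrt u/p)$. In that case the equivalence is realised by an explicit invertible nonlinear map, depending on the covariance matrix alone, which removes the correlation and preserves the unknown sparse mean. We also find all independent normal models to which the data are equivalent. With $k$ well spread latent factors, a reduction to independence is possible exactly when $k=o(\sqrt u/p)$. Under the criterion, the prior averaged error rates of every procedure for independent data carry over to the transformed statistics. So does asymptotic Bayes optimality, for comparable losses, a nonvanishing expected number of signals and a cap on the number of rejections.
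\end{abstract}

\section{Introduction:}

Large collections of test statistics, whether they come from genes, brain images or asset returns, are usually correlated. The theory of multiple testing is nevertheless most complete under independence. This is true of frequentist error control, starting with \cite{BH}. It is also true of asymptotic Bayes optimality under sparsity (ABOS), developed by \cite{bogdan} and pursued by \cite{NR} and \cite{DG}. A common response to dependence is therefore to adjust the statistics until they look independent, for instance by removing estimated factors (\cite{FHG}).

\cite{RB} follow this route for equicorrelated statistics. They write $X_i=Z_i+Q$ with independent latent variables $Z_i$, argue that $Z$ and $X$ carry the same information about the effects, and study ABOS for rules based on $X_i-\bar X$. Their sufficiency argument applies to the pair $(Z,Q)$ and shows that $Z$ is at least as informative as $X$. The converse is not automatic, since $Z$ is not a function of the data. \cite{GC} treat one factor models with unequal loadings. They show that observing the factor does not change the leading term of the Bayes risk, and that several residual based rules are ABOS. Minimax estimation under equicorrelation is studied by \cite{KG}. Each of these results concerns a particular loss and a particular covariance structure.

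In this paper we take up the underlying question. For which covariance matrices do the observed statistics carry the same information as independent ones? The natural language is the comparison of experiments (\cite{lecam}, \cite{torgersen}). Normal experiments with unrestricted means were compared by \cite{HT}. Asymptotic equivalence for smooth means goes back to \cite{BL}; see \cite{DK} for dependent errors. For sparse means there is an obstacle, pointed out by \cite{JS}: whitening the noise destroys the sparsity of the signal.

Our answer depends on one number. Let $p$ be the proportion of signals and $u$ the signal to noise ratio. Let $\rho_{ij\cdot}$ be the partial correlation of the $i$-th and $j$-th errors given all the others, and put
\begin{equation}\label{dm}
d_m=\frac{p}{\sqrt u}\sum_{i\ne j}\rho_{ij\cdot}^2 .
\end{equation}
Suppose the covariance matrix is known and Assumption \ref{asm} below holds. Measure distances between experiments on average over the prior. If $d_m\to0$, an explicit change of variables turns the data into independent normal statistics with the correct means, up to an error $O(\sqrt{d_m})$ in total variation. If $d_m\not\to0$, the data are not asymptotically equivalent to any experiment with independent coordinates, whatever its sample spaces. Here the parameter is the whole vector of effects, so equivalence concerns estimation and interval statements as well as tests.

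Equicorrelation lies far inside this boundary, so the claim of \cite{RB} is asymptotically correct in our setting. A reduction to independence remains possible with $k$ well spread factors exactly when $k=o(\sqrt u/p)$. The change of variables is nonlinear. Linear whitening displaces the mean by a vector whose expected squared length is of order $u^{3/2}d_m$, so that calculation misses the boundary when $u\to\infty$. Our map moves each coordinate mainly in response to coordinates of larger magnitude, and so it hardly disturbs large effects, even those too small to be detected.

The article is arranged as follows. Section \ref{s2} gives the model, the assumption and a conditioning lemma. Section \ref{s3} states and proves the main theorem. Section \ref{s4} identifies the equivalent latent normal models and draws consequences for factor models, $FDR$ control and ABOS. Section \ref{s5} discusses the scope of the results.

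\section{Setup and assumptions:}\label{s2}

We observe $X\sim N_m(\mu,\Sigma)$ given $\mu$, where $\Sigma$ is known and positive definite. The pairs $(\theta_i,\mu_i)$ are independent, with
\[
\theta_i\sim\text{Bernoulli}(p),\qquad \mu_i=0\ \text{ if }\theta_i=0,\qquad \mu_i\sim N(0,\tau^2)\ \text{ if }\theta_i=1 .
\]
The hypotheses are $H_{0i}:\theta_i=0$. \cite{bogdan} and \cite{RB} also allow small null effects of variance $\sigma_0^2$. We count these as noise by adding $\sigma_0^2I$ to $\Sigma$, so that $\mu$ always denotes the sparse part of the mean.

Let $\Omega=\Sigma^{-1}$ and define
\[
G_{ij}=\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}},\qquad R=G-I,\qquad \beta_i=\sqrt{\Omega_{ii}}\,\mu_i,\qquad Y_i=\frac{(\Omega X)_i}{\sqrt{\Omega_{ii}}}.
\]
The vector $Y$ is a standardised version of the innovated transform (see \cite{HJ}). It is an invertible function of $X$, and
\[
Y\mid\beta\sim N(G\beta,G),\qquad \beta_i\sim(1-p)\delta_{\{0\}}+pN(0,u_i),\qquad u_i=\tau^2\Omega_{ii}.
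\]
We call this experiment $\cG(G)$ and write $\pi$ for the prior of $\beta$. Thus $\cG(I)$ amounts to observing independent $N(\mu_i,1/\Omega_{ii})$ variables. Put $u=\min_iu_i$. Since $R_{ii}=0$ and $R_{ij}=-\rho_{ij\cdot}$, we have $d_m=p\|R\|_F^2/\sqrt u$. All parameters may depend on $m$.

\begin{asmtn}\label{asm}
As $m\to\infty$ we have $p\to0$, and for a fixed $\Lambda\ge2$,
\begin{align}
&\lambda_{\max}(G)\le\Lambda,\qquad \max_{i\ne j}|G_{ij}|\le1-1/\Lambda,\label{A1}\\
&1\le u\le\Lambda\log(1/p),\qquad \max_iu_i\le\Lambda u.\label{A2}
\end{align}
\end{asmtn}

The requirements on $\Sigma$ hold whenever $\lambda_{\min}(\Sigma)\ge\lambda\max_i\Sigma_{ii}$ for a fixed $\lambda>0$. Indeed, $1/\Sigma_{ii}\le\Omega_{ii}\le1/\lambda_{\min}(\Sigma)$ then gives $\lambda_{\max}(G)\le1/\lambda$ and $u_i\le u/\lambda$. Also $1-G_{ij}^2$ is a ratio of two conditional variances of the $i$-th error, and so is at least $\lambda$. No bound on $\lambda_{\max}(\Sigma)$ and no decay of correlations is assumed. The range of $u$ covers the framework of \cite{bogdan} whenever the ratio of the two losses is at most a power of $1/p$.

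\begin{defn}
For experiments $\cE=(P_\beta)$ and $\cF=(Q_\beta)$ on standard Borel spaces, let
\[
\dfc(\cE,\cF)=\inf_{\mathsf M}\int\|\mathsf MP_\beta-Q_\beta\|_{TV}\,\pi(d\beta),\qquad
\Delta(\cE,\cF)=\max\{\dfc(\cE,\cF),\dfc(\cF,\cE)\},
\]
where $\mathsf M$ ranges over Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Two sequences of experiments are \emph{asymptotically Bayes equivalent} if $\Delta\to0$. A \emph{product experiment} is one of the form $Q_\beta=\bigotimes_iQ_{i,\beta_i}$, with arbitrary factors.
\end{defn}

This is Le Cam's distance with the supremum over $\beta$ replaced by the prior average. It satisfies the triangle inequality. The integral is the total variation distance between the two joint laws of parameter and observation. Hence the Bayes risks of $\cE$ and $\cF$ differ by at most $\Delta$, for every loss with values in $[0,1]$.

For a set $S$ of coordinates, write $\cG(G)_S=\cG(G_{SS})$. For a product experiment $\cF$, let $\cF_S$ be the product of the factors in $S$. The next lemma allows us to reveal part of the parameter when proving lower bounds.

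\begin{lma}\label{reveal}
Let each of $\cE,\cF$ be a product experiment or of the form $\cG(G)$. Let $W$ be a random variable defined jointly with $\beta$, such that given $W$ the coordinates of $\beta$ outside a set $S=S(W)$ are constant. Suppose that, with probability at least $\gamma$, the conditional prior of $\beta_S$ gives $\dfc(\cE_S,\cF_S)\ge\epsilon$. Then $\dfc(\cE,\cF)\ge\gamma\epsilon$.
\end{lma}
\begin{proof}
The error of a fixed kernel is the average over $W$ of its errors under the conditional priors. When $\beta_{S^c}$ is known, $Y_S-G_{SS^c}\beta_{S^c}\sim N(G_{SS}\beta_S,G_{SS})$ is sufficient in $\cG(G)$, and the coordinates in $S$ are sufficient in a product experiment. So each conditional error is at least the conditional value of $\dfc(\cE_S,\cF_S)$.
\end{proof}

Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $\Lambda$ and may change between occurrences. We write $R_j$ for the $j$-th column of $R$, so that $\|R_j\|\le\|R\|_{op}\le\Lambda$. The Gaussian Poincar\'e and Efron--Stein inequalities are used as in \cite{BLM}.

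\section{Asymptotic Bayes equivalence under sparsity:}\label{s3}

We first define the change of variables. Put $\br x=\sqrt{1+x^2}$ and
\[
K(x,y)=\Phi(\br y-\br x),\qquad\text{so that}\qquad K(x,y)+K(y,x)=1 .
\]
For $0\le t\le1$, let $G_t=I+tR$ and define a vector field $w_t$ on $\mathbb R^m$ by
\begin{equation}\label{field}
w_{t,i}(y)=\sum_{j}R_{ij}\Big\{K(y_i,y_j)\,(G_t^{-1}y)_j-\partial_2K(y_i,y_j)\Big\}.
\end{equation}
This field is smooth and has at most linear growth, uniformly in $t$. It therefore generates diffeomorphisms $\Psi_t$ of $\mathbb R^m$, with $\Psi_0$ the identity and $\partial_t\Psi_t=w_t\circ\Psi_t$. Our statistics are
\[
U=\Psi_1^{-1}(Y).
\]
They depend on $X$ and $\Sigma$ only, and not on $p$ or $\tau$.

The weight $K(y_i,y_j)$ is a smooth indicator of $|y_j|>|y_i|$. So the flow adjusts small coordinates for large ones and leaves the large ones nearly fixed. Adjusting in order of magnitude is also the idea of the maximum residual down procedure of \cite{CSX}. Constructing a map by integrating a vector field along a path of densities is the method of \cite{moser}.

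\begin{thm}\label{main}
Let Assumption \ref{asm} hold. There are constants $c,C$ such that, with $\psi(d)=\max\{c\min(d,1),\,1-C/\sqrt d\}$, the following are true.
\begin{enumerate}
\item[(a)] For all large $m$,
\[
\Delta(\cG(G),\cG(I))\le\int\|\mathcal L(U\mid\beta)-N(\beta,I)\|_{TV}\,\pi(d\beta)\le C\sqrt{d_m}.
\]
\item[(b)] If $\liminf d_m\ge d>0$, then $\liminf\Delta(\cG(G),\cG(I))\ge\psi(d)$. Moreover, for every sequence $\cF$ of product experiments, $\liminf\Delta(\cG(G),\cF)\ge\psi(d)/3$.
\end{enumerate}
Consequently, $X$ is asymptotically Bayes equivalent to some product experiment if and only if $d_m\to0$. If $d_m\to\infty$, then $\Delta(\cG(G),\cG(I))\to1$.
\end{thm}

The last two assertions follow from (a) and (b), the latter applied along subsequences. We prove the two parts in turn.

\subsection{Sufficiency:}

The upper bound holds for a much wider class of priors and is not asymptotic.

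\begin{thm}\label{upper}
Let $G$ satisfy \eqref{A1}. Let the $\beta_i$ be independent and symmetric, with $\E\beta_i^4\le1$. For a suitable $c_0=c_0(\Lambda)>0$, put
\[
s_1=\max_i\E\big[\beta_i^2e^{-c_0\beta_i^2}\big],\qquad s_2=\max_i\E\beta_i^2 .
\]
Then
\[
\int\|\mathcal L(U\mid\beta)-N(\beta,I)\|_{TV}\,\pi(d\beta)\le C\|R\|_F\sqrt{s_1+s_2^2}.
\]
When $\beta=0$, the law of $U$ is exactly $N(0,I)$.
\end{thm}

The proof uses two lemmas.

\begin{lma}\label{flow}
Fix $\beta$ and put $h_j(y)=\sum_iR_{ij}\beta_iK(y_i,y_j)$. Let $\E_t$ denote expectation under $N(G_t\beta,G_t)$. Then
\[
\|\mathcal L(U\mid\beta)-N(\beta,I)\|_{TV}\le\frac12\int_0^1\Big\{\frac{\E_t\|h\|^2}{1-t}+\E_t\|\nabla h\|_F^2\Big\}^{1/2}dt .
\]
\end{lma}
\begin{proof}
Let $\phi_t$ be the density of $N(0,G_t)$. The matrix $R$ is symmetric with zero diagonal, and $K(x,y)+K(y,x)=1$. Hence
\[
\partial_t\phi_t=\frac12\sum_{i,j}R_{ij}\partial_i\partial_j\phi_t=\sum_{i,j}R_{ij}\partial_i\partial_j\big(K(y_i,y_j)\phi_t\big)=-\dv(w_t\phi_t).
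\]
The density of $N(G_t\beta,G_t)$ is $f_t=\phi_t\exp(\beta'y-\beta'G_t\beta/2)$. Therefore
\[
\partial_tf_t+\dv(w_tf_t)=r_tf_t,\qquad r_t=\beta'w_t-\tfrac12\beta'R\beta .
\]
By \eqref{field}, $\beta'w_t=h'G_t^{-1}y-\dv h$. Using $K(x,y)+K(y,x)=1$ again gives $h'\beta=\beta'R\beta/2$. Thus
\[
r_t=h'G_t^{-1}(y-G_t\beta)-\dv h .
\]
Two Gaussian integrations by parts (the second order Stein identity; see \cite{stein} and \cite{BZ}) yield
\[
\E_tr_t^2=\E_t\,h'G_t^{-1}h+\E_t\operatorname{tr}\{(\nabla h)^2\}\le\frac{\E_t\|h\|^2}{1-t}+\E_t\|\nabla h\|_F^2 ,
\]
where we used $G_t=(1-t)I+tG\succeq(1-t)I$.

Now let $\tilde f_t=(f_t\circ\Psi_t)\det\nabla\Psi_t$. Then $\partial_t\tilde f_t=(r_t\circ\Psi_t)\tilde f_t$, and so $\|\tilde f_1-\tilde f_0\|_{L^1}\le\int_0^1\E_t|r_t|\,dt$. Since $\tilde f_1$ is the density of $U$ and $\tilde f_0$ is that of $N(\beta,I)$, the lemma follows.
\end{proof}

\begin{lma}\label{cross}
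Under the conditions of Theorem \ref{upper}, let $Y=G_t\beta+\xi$, where $\xi\sim N(0,G_t)$ is independent of $\beta$. For $\kappa\in\{K,\partial_2K\}$ and every $j$,
\[
\E\Big(\sum_iR_{ij}\beta_i\kappa(Y_i,Y_j)\Big)^2\le2\sum_iR_{ij}^2\,\E\big[\beta_i^2\kappa(Y_i,Y_j)^2\big]+Cs_2^2\|R_j\|^2 .
\]
\end{lma}
\begin{proof}
Put $a_i=R_{ij}\beta_i\kappa(Y_i,Y_j)$, so that $a_j=0$. Let $\E^{(i)}$ integrate over $\beta_i$, with $\xi$ and the other effects held fixed, and let $D_i=\mathrm{Id}-\E^{(i)}$. We bound $\sum_iD_ia_i$ and $\sum_i\E^{(i)}a_i$ separately.

The $D_i$ are commuting orthogonal projections in $L^2$. Hence $\E[D_ia_i\,D_la_l]=\E[D_lD_ia_i\,D_iD_la_l]$, and
\[
\E\Big(\sum_iD_ia_i\Big)^2\le\sum_i\E a_i^2+\sum_{i\ne j}\sum_{l\ne i,j}\E(D_la_i)^2 .
\]
As $\kappa$ is Lipschitz, setting $\beta_l=0$ changes $a_i$ by at most $C|R_{ij}\beta_i\beta_l|(|R_{il}|+|R_{jl}|)$. So $\E(D_la_i)^2\le Cs_2^2R_{ij}^2(R_{il}^2+R_{jl}^2)$, and the double sum is at most $Cs_2^2\|R_j\|^2$.

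For the other sum, put $V=\xi+tR\beta$. Then $Y_i=V_i+\beta_i$, and $V_i$ does not involve $\beta_i$. Let $\bar\kappa_i(x,y)=\E[\beta_i\kappa(x+\beta_i,y)]$. Replacing $\beta_i$ by $b$ moves $Y_j$ by $tR_{ij}(b-\beta_i)$. Therefore
\[
\big\|\E^{(i)}a_i-R_{ij}\bar\kappa_i(V_i,Y_j)\big\|_{L^2}\le Cs_2R_{ij}^2 ,
\]
and these errors add up to at most $Cs_2\|R_j\|$. It remains to show that
\begin{equation}\label{sup}
\Big\|\sup_y\Big|\sum_iR_{ij}\bar\kappa_i(V_i,y)\Big|\Big\|_{L^2}\le Cs_2\|R_j\| .
\end{equation}

We use the formula $\Phi(s)=\frac12+\frac1{2\pi}\int\omega^{-1}\sin(\omega s)e^{-\omega^2/2}d\omega$. For $\omega\ne0$, put
\[
b_{i,\omega}(x)=\omega^{-1}\E\big[\beta_ie^{-\mathrm i\omega\br{x+\beta_i}}\big],\qquad F_\omega=\sum_iR_{ij}b_{i,\omega}(V_i).
\]
For $\kappa=K$, the sum in \eqref{sup} equals $\frac1{2\pi}\int\operatorname{Im}(e^{\mathrm i\omega\br y}F_\omega)e^{-\omega^2/2}d\omega$. For $\kappa=\partial_2K$, it is the derivative of this expression in $y$. In both cases the supremum is at most
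\begin{equation}\label{four}
\int(1+|\omega|)\,|F_\omega|\,e^{-\omega^2/2}d\omega .
\end{equation}
By symmetry of the effects, $b_{i,\omega}$ is odd and $V_i$ is symmetric. Thus $\E F_\omega=0$. The second and third derivatives of $x\mapsto\omega^{-1}e^{-\mathrm i\omega\br x}$ are bounded by $C(1+|\omega|)^2$. Since $\E\beta_i=0$, it follows that
\[
|b_{i,\omega}'|,\ |b_{i,\omega}''|\le L_\omega:=Cs_2(1+|\omega|)^2 .
\]

Write $F=F_\omega$. The Gaussian Poincar\'e inequality gives $\Var(F\mid\beta)\le\Lambda L_\omega^2\|R_j\|^2$. Let $\partial_l$ denote differentiation in $\beta_l$. Then
\[
\sum_l|\partial_lF|^2\le\Lambda^2L_\omega^2\|R_j\|^2,\qquad|\partial_l^2F|\le\nu_l:=L_\omega\sum_i|R_{ij}|R_{il}^2 .
\]
The symmetric matrix $(R_{il}^2)$ has row sums at most $\Lambda^2$, so $\sum_l\nu_l^2\le\Lambda^4L_\omega^2\|R_j\|^2$.

Let a superscript $l$ denote evaluation at $\beta_l=0$. Taylor's formula gives
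\[
|F-F^l|\le|\beta_l|\,|(\partial_lF)^l|+\beta_l^2\nu_l,\qquad|(\partial_lF)^l|\le|\partial_lF|+|\beta_l|\nu_l .
\]
The variable $(\partial_lF)^l$ is independent of $\beta_l$, and $\E\beta_l^4\le1$. Hence $\E|F-F^l|^2\le C(\E|\partial_lF|^2+\nu_l^2)$. By the Efron--Stein inequality,
\[
\E|F|^2\le\E\Var(F\mid\beta)+\sum_l\E|F-F^l|^2\le CL_\omega^2\|R_j\|^2 .
\]
Minkowski's inequality applied to \eqref{four} now proves \eqref{sup}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Keep the notation of Lemma \ref{cross}, and fix $i\ne j$. The effects other than $\beta_i$ contribute to each of $Y_i,Y_j$ a centred term of variance at most $\Lambda^2s_2$. Both terms lie in $[-1,1]$, except on an event of probability at most $Cs_2$ which is independent of $\beta_i$. Off that event, \eqref{A1} gives
\[
\br{Y_i}-\br{Y_j}\ge|\beta_i|/\Lambda-|\xi_i|-|\xi_j|-3 .
\]
Each $\kappa\in\{K,\partial_1K,\partial_2K\}$ satisfies $|\kappa(x,y)|\le\exp\{-(\br x-\br y)_+^2/2\}$. The normal tail bound for $\xi_i$ and $\xi_j$ therefore yields, for a suitable $c_0$,
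\begin{equation}\label{diag}
\E\big[\beta_i^2\kappa(Y_i,Y_j)^2\big]\le C(s_1+s_2^2).
\end{equation}
Now $\partial_ih_j=R_{ij}\beta_i\partial_1K(y_i,y_j)$ for $i\ne j$, and $\partial_jh_j=\sum_iR_{ij}\beta_i\partial_2K(y_i,y_j)$. By Lemma \ref{cross} and \eqref{diag},
\[
\E\|h\|^2+\E\|\nabla h\|_F^2\le C(s_1+s_2^2)\|R\|_F^2
\]
for every $t$. Average Lemma \ref{flow} over $\beta$, and use Jensen's inequality and $\int_0^1(1-t)^{-1/2}dt=2$. This proves the bound. If $\beta=0$ then $h=0$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The first inequality holds because $\Psi_1$ is a bijection: the kernels $\Psi_1^{-1}$ and $\Psi_1$ have the same error. For the two groups prior,
\[
\E\beta_i^4=3pu_i^2\to0,\qquad s_2\le\Lambda pu,\qquad s_1\le\frac{p}{\sqrt{2\pi u}}\int x^2e^{-c_0x^2}dx .
\]
Since $pu^{5/2}\to0$ by \eqref{A2}, we have $s_1+s_2^2\le Cp/\sqrt u$ for large $m$. Now apply Theorem \ref{upper}.
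\end{proof}

The term $s_1$ discounts large effects exponentially. If small effects are absent, much stronger dependence can be removed.

\begin{crlry}\label{betamin}
Let the $\beta_i$ be independent and symmetric, each nonzero with probability $p\to0$. Suppose the nonzero values satisfy $r_1\log(1/p)\le\beta_i^2\le r_2\log(1/p)$ for fixed $0<r_1\le r_2$. There is $\epsilon=\epsilon(\Lambda,r_1)>0$ such that, if $mp\le p^{-\epsilon}$, then $\Delta(\cG(G),\cG(I))\to0$ uniformly over all $G$ satisfying \eqref{A1}.
\end{crlry}
\begin{proof}
We have $\|R\|_F^2\le\Lambda^2m$, $s_1\le r_2p^{1+c_0r_1}\log(1/p)$ and $s_2\le r_2p\log(1/p)$. Take $\epsilon<\min(c_0r_1,1)$ in Theorem \ref{upper}.
\end{proof}

\subsection{Necessity:}

The obstruction comes from effects of bounded size, whose proportion is of order $p/\sqrt u$. We first treat a prior which has only such effects. For a symmetric matrix $H$, let $H_+$ be its positive semidefinite part.

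\begin{lma}\label{weak}
There is $a=a(\Lambda)\in(0,1/2]$ with the following property. Let the $\beta_i$ be i.i.d.\ with law $(1-q)\delta_{\{0\}}+q\,\mathrm{Unif}[-a,a]$. Suppose $q\to0$ and $qN\to d\in(0,\infty)$. Let $G^0,G^1$ be positive definite matrices of any common order, with unit diagonals and eigenvalues at most $\Lambda$, such that
\[
\|G^0-I\|_F^2\le N,\qquad\|G^1-I\|_F^2\le N,\qquad\|(G^1-G^0)_+\|_F^2\ge N/9 .
\]
Then $\liminf\dfc(\cG(G^0),\cG(G^1))\ge\max\{c\min(d,1),1-C/\sqrt d\}$.
\end{lma}
\begin{proof}
For $b=0,1$, let $J_b$ be the joint law of $(\beta,Y)$ in $\cG(G^b)$. While working under $J_b$ we write $R=G^b-I$.

\emph{Step 1: the posterior is nearly a product.} Put $\varrho=\beta'R\beta/2$. The posterior is
\[
z(y)^{-1}\exp(\beta'y-\|\beta\|^2/2-\varrho)\,\pi(d\beta),
\]
where $z$ is the density of $Y$ with respect to $N(0,G^b)$. Delete $\varrho$ from this formula and call the new normalising constant $\tilde z(y)$. Let $\tilde J_b$ combine this conditional law of $\beta$ with the true marginal law of $Y$. Since $\E\varrho=0$, Jensen's inequality gives
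\[
KL(J_b\,\|\,\tilde J_b)=\E\log\frac{\tilde z(Y)}{z(Y)}\le\log\int\tilde z\,dN(0,G^b)=\log\E e^{\varrho}.
\]

We use the following standard bound, from the proof of the Hanson--Wright inequality in \cite{RV}. If $\varepsilon$ is a vector of independent random signs and $M$ has zero diagonal, then $\E e^{\varepsilon'M\varepsilon}\le e^{C\|M\|_F^2}$ provided $\|M\|_{op}$ is below an absolute constant. Choose $a$ so that $a^2\Lambda$ is below that constant, and condition on $(|\beta_i|)_i$. With $\chi_i=1\{\beta_i\ne0\}$, we get
\[
\E e^\varrho\le\E\exp\Big(C\sum_{i\ne j}R_{ij}^2\chi_i\chi_j\Big).
\]
The exponent is the average, over all subsets $S$, of $4C\sum_{i\in S,\,j\notin S}R_{ij}^2\chi_i\chi_j$. By Jensen's inequality it suffices to treat a fixed $S$. The rows of $(R_{ij}^2)$ sum to at most $\Lambda^2$, and $\E e^{x\chi_i}\le e^{Cqx}$ for $x$ in a bounded subset of $[0,\infty)$. Integrating first over $(\chi_i)_{i\in S}$ and then over the rest gives $\E e^\varrho\le e^{Cq^2N}$. As $q^2N\to0$, Pinsker's inequality shows that $\|J_b-\tilde J_b\|_{TV}\to0$.

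Under $\tilde J_b$, the effects are independent given $Y$. The $i$-th has mean $qg(Y_i)$ and variance $qg'(Y_i)\le1$, where, with $\upsilon\sim\mathrm{Unif}[-a,a]$,
\[
g(y)=\frac{\E\,\upsilon e^{\upsilon y-\upsilon^2/2}}{1-q+q\,\E e^{\upsilon y-\upsilon^2/2}} .
\]
The function $g$ is odd. For $q\le1/2$, both $|g(y)|$ and $g'(y)$ are at most $2e^{|y|}$. We apply $g$ to vectors coordinatewise.

\emph{Step 2: a convex function of the posterior mean separates the two models.} Put $A=(G^1-G^0)_+$ and $Q(y)=g(y)'Ag(y)$. Let $\sigma_i$ be the length of the $i$-th row of $A$. Then $\|A\|_{op}\le\Lambda$ and $\sum_i\sigma_i^2\le4N$.

Under $J_b$, write $Y=V+R\beta$, where now $V=\beta+\xi$ and $\xi\sim N(0,G^b)$. Let $\eta=g(Y)-g(V)$. The variable $(R\beta)_i$ is independent of $V_i$. Also $x^2e^{2|x|}\le C(\cosh3x-1)$, and $\E\cosh\{3(R\beta)_i\}\le\exp(Cq\|R_i\|^2)$. The mean value theorem therefore gives
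\begin{equation}\label{eta}
\E\|\eta\|^2\le CqN .
\end{equation}
Next, with $f=Ag(V)$, we have
\begin{equation}\label{fourth}
\E f_i^4\le C\sigma_i^4 .
\end{equation}
To see this, note that $\E(f_i\mid\beta)$ is a sum of independent bounded centred variables with weights $A_{ij}$. For the remainder use the inequality $\E|F(\xi)-\E F(\xi)|^4\le C\,\E\|\nabla F(\xi)\|^4$ (\cite{pisier}), conditionally on $\beta$. Here $\|\nabla f_i\|^2=\sum_jA_{ij}^2g'(V_j)^2$, which has second moment at most $C\sigma_i^4$.

The derivative of $Q(V)$ in $\xi_i$ is $2g'(V_i)f_i$. If resampling $\beta_i$ changes $g(V_i)$ by $x$, then it changes $Q(V)$ by $2xf_i+A_{ii}x^2$. By \eqref{fourth}, both expressions have second moment at most $C\sigma_i^2$. The Poincar\'e and Efron--Stein inequalities give $\Var Q(V)\le CN$. Further, $Q(Y)-Q(V)=2\eta'f+\eta'A\eta$. So, with $m_b=\E Q(V)$,
\begin{equation}\label{conc}
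Q(Y)=m_b+O_P(\sqrt N)\qquad\text{under }J_b .
\end{equation}

Let $\hat g_n$ be the coefficients of the odd function $\bar g(x)=\E g(x+\beta_1)$ in the orthonormal Hermite basis. For $i\ne j$ we have $\E g(V_i)g(V_j)=\sum_n\hat g_n^2(G^b_{ij})^n$, while $\E g(V_i)^2$ does not depend on $b$. We also have
\[
\operatorname{tr}\{A(G^1-G^0)\}=\|A\|_F^2,\qquad\|G^1-G^0\|_F\le6\|A\|_F,
\]
and $|x^n-y^n|\le n|x-y|$ on $[-1,1]$. Hence
\[
m_1-m_0\ge\Big(\hat g_1^2-6\sum_{n\ge3}n\hat g_n^2\Big)\|A\|_F^2 .
\]
As $q\to0$, dominated convergence shows that $\bar g'$ tends in $L^2(N(0,1))$ to the derivative of $\E\,\upsilon e^{\upsilon x-\upsilon^2/2}$. The latter function has coefficients $a^{n+1}/\{(n+2)\sqrt{n!}\}$ for odd $n$. So $\hat g_1^2\to a^4/9$, and $\sum_{n\ge3}n\hat g_n^2$ has a limit below $a^8/40$. Since $a\le1/2$, eventually
\begin{equation}\label{gap}
m_1-m_0\ge cN .
\end{equation}

\emph{Step 3: no kernel can close the gap.} For a fixed $L\ge1$, let $\mathcal B$ be the set of vectors $x+x^*$ such that
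\[
\sum_ix_i^4/\sigma_i^2\le LN,\qquad\|x^*\|^2\le LqN,
\]
with $x_i=0$ when $\sigma_i=0$. Let $\iota(y)=1\{Ag(y)\in\mathcal B\}$. Since $Ag(Y)=f+A\eta$, the bounds \eqref{eta} and \eqref{fourth} and Markov's inequality give $\PP(\iota(Y)=0)\le C/L$. For $x+x^*\in\mathcal B$,
\[
\sum_i(x_i+x_i^*)^2qg'(Y_i)\le q\sum_i\Big\{\frac{x_i^4}{\sigma_i^2}+\sigma_i^2g'(Y_i)^2\Big\}+2\|x^*\|^2 .
\]
The variables $Y_i$ are uniformly sub-Gaussian, so $\E g'(Y_i)^2\le C$. Therefore, in both models,
\begin{equation}\label{varb}
\E\sup_{v\in\mathcal B}\sum_iv_i^2\,qg'(Y_i)\le CLqN .
\end{equation}

Let $\mathsf M$ be a kernel from $\cG(G^0)$ to $\cG(G^1)$ with error $\epsilon$. Take $(\beta^b,Y^b)\sim\tilde J_b$, and let $\tilde Y$ be the output of $\mathsf M$ applied to $Y^0$. By Step 1, we can couple these variables so that $(\beta^0,\tilde Y)=(\beta^1,Y^1)$ with probability at least $1-\epsilon-o(1)$. Define
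\[
T_0=\iota(\tilde Y)\,\{\beta^0-qg(Y^0)\}'Ag(\tilde Y),\qquad T_1=\iota(Y^1)\,\{\beta^1-qg(Y^1)\}'Ag(Y^1).
\]
Given $(Y^0,\tilde Y)$, the vector $\beta^0$ still has the product law of Step 1. So both $T_b$ have mean zero, and $\E T_b^2\le CLd$ by \eqref{varb}. When the coupling succeeds, $A\succeq0$ gives
\[
T_0-T_1=\iota(Y^1)\,q\{g(Y^1)-g(Y^0)\}'Ag(Y^1)\ge\iota(Y^1)\,\frac q2\{Q(Y^1)-Q(Y^0)\}.
\]
The marginal laws of $Y^0$ and $Y^1$ are the true ones, and $N\to\infty$. By \eqref{conc} and \eqref{gap}, we thus have $T_0-T_1\ge cd\,\iota(Y^1)$ outside an event of probability at most $\epsilon'=\epsilon+o(1)$. The Cauchy--Schwarz and Chebyshev inequalities give, respectively,
\[
0=\E(T_0-T_1)\ge cd\Big(1-\epsilon'-\frac CL\Big)-C\sqrt{\epsilon'Ld},\qquad1-\epsilon'-\frac CL\le\frac{CL}d .
\]
With $L$ a large constant, the first inequality gives $\epsilon'\ge c\min(d,1)$. For $d\ge1$ and $L=\sqrt d$, the second gives $\epsilon'\ge1-C/\sqrt d$.
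\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $N=\|R\|_F^2$. Let $G^*$ be obtained from $G$ by partitioning the coordinates into blocks and setting the entries between different blocks to zero. We claim that
\begin{equation}\label{claim}
\|G-G^*\|_F^2\ge N/2\quad\text{implies}\quad\liminf\Delta(\cG(G),\cG(G^*))\ge\psi(d).
\end{equation}
Blocks of size one give $G^*=I$, which is the first assertion of (b).

By \eqref{A2}, there is $c_1>0$ such that the measure $pN(0,u_i)$ dominates $2c_1pu^{-1/2}\mathrm{Unif}[-a,a]$ for every $i$. Put $q'=c_1d/N$. For large $m$ we have $d_m\ge d/2$, and so $q'\le2c_1p/\sqrt u$. The law of $\beta_i$ is then a mixture of
\[
(1-q)\delta_{\{0\}}+q\,\mathrm{Unif}[-a,a],\qquad q=\frac{q'}{1-p+q'},
\]
with weight $1-p+q'$, and a remainder. Reveal which coordinates come from the remainder, together with their values. On the set $S$ of the other coordinates, the conditional prior is that of Lemma \ref{weak}, with $q\to0$ and $qN\to c_1d$.

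Label $G,G^*$ as $G^0,G^1$ in the order for which $H=G^1-G^0$ satisfies $\|H_+\|_F\ge\|H\|_F/\sqrt2$. A given entry of $H$ lies outside $S\times S$ with probability at most $2p$. By Markov's inequality, with probability at least $1-200p$ the entries outside $S\times S$ have Frobenius norm at most $\|H\|_F/10$. The map $H\mapsto H_+$ is the projection onto a convex cone, and so is $1$-Lipschitz in this norm. On that event, therefore,
\[
\|(H_{SS})_+\|_F\ge0.6\,\|H\|_F\ge\sqrt N/3 .
\]
So Lemma \ref{weak} applies to $G^0_{SS}$ and $G^1_{SS}$. As it holds along every admissible sequence, it holds uniformly over these sets $S$. Lemma \ref{reveal} now gives \eqref{claim}, after adjusting the constants in $\psi$.

Finally, let $\cF$ be a product experiment. A random partition into two blocks separates each pair of coordinates with probability $1/2$. Hence some partition $(S_1,S_2)$ has $\|G-G^*\|_F^2\ge N/2$. Revealing the effects in one block, Lemma \ref{reveal} gives
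\[
\Delta(\cG(G)_{S_l},\cF_{S_l})\le\Delta(\cG(G),\cF),\qquad l=1,2 .
\]
Both $\cG(G^*)$ and $\cF$ split into independent parts over the two blocks. Applying kernels block by block gives $\Delta(\cG(G^*),\cF)\le2\Delta(\cG(G),\cF)$. By the triangle inequality, $\Delta(\cG(G),\cG(G^*))\le3\Delta(\cG(G),\cF)$, and \eqref{claim} completes the proof.
\end{proof}

\section{Latent variables, $FDR$ control and $ABOS$:}\label{s4}

In applications there is often a preferred independent model, such as the latent vector of \cite{RB}. Let $Z_i\sim N(\mu_i,\sigma_i^2)$ be independent given $\mu$, with arbitrary $\sigma_i>0$. Then $Z_i/\sigma_i\sim N(\gamma_i\beta_i,1)$, where $\gamma_i=(\sigma_i^2\Omega_{ii})^{-1/2}$. Put
\[
e_m=p\sum_i\min\{1,u(\gamma_i-1)^2\}.
\]

\begin{thm}\label{latent}
Under Assumption \ref{asm}, $X$ and $Z$ are asymptotically Bayes equivalent if and only if $d_m\to0$ and $e_m\to0$. For large $m$, the joint laws of $(\beta,U)$ and $(\beta,(Z_i/\sigma_i)_i)$ are within $C\sqrt{d_m+e_m}$ in total variation.
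\end{thm}

For equal $\gamma_i$ and $u\asymp\log m$, the condition on $e_m$ agrees with the sample amplification rate for sparse normal means found by \cite{AGHSV}. Weighted sums of binary tests, which we use below, also appear in the deficiency bounds of \cite{RSH}.

\begin{proof}
The distance between $N(\beta,I)$ and $N((\gamma_i\beta_i)_i,I)$ has square at most $\sum_i\min\{1,(\gamma_i-1)^2\beta_i^2\}$. The expectation of this sum is at most $\Lambda e_m$. Together with Theorem \ref{main}(a), this proves the stated bound and sufficiency.

By Theorem \ref{main}, $d_m\to0$ is necessary, and when it holds we may replace $X$ by $\cG(I)$. It remains to separate $\cG(I)$ from $Z$ along a subsequence on which $e_m$ is bounded away from zero.

Put $x_i=\min\{1,\sqrt u|\gamma_i-1|\}$. One of the sets $\{i:\gamma_i>1\}$ and $\{i:\gamma_i<1\}$ contributes at least half of $e_m$. Reveal all effects outside that set. Take the experiment with the smaller multipliers as the source and the other as the target. A multiplier can be reduced by a Markov kernel, so moving $\gamma_i$ towards $1$ can only decrease the deficiency. We may thus assume that the source and target multipliers $s_i,t_i$ satisfy
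\[
\tfrac12\le s_i\le t_i\le\tfrac32,\qquad t_i-s_i=x_i/(2\sqrt u).
\]

Write $\beta_i=\theta_ia_i$, with $a_i\sim N(0,u_i)$ independent of $\theta_i$. Let $c_2=(18\Lambda)^{-1/2}$. Reveal every $a_i$, and also reveal $\theta_i$ unless $a_i\in[c_2\sqrt u,2c_2\sqrt u]$. Let $S$ be the set of coordinates whose $\theta_i$ is still hidden, and put $e'=p\sum_{i\in S}x_i^2$. Then $e'\le e_m$ and $\E e'\ge ce_m$. Hence $e'\ge ce_m$ with probability at least $c$. By Lemma \ref{reveal}, it is enough to bound the conditional deficiency from below by $c\min(e',1)$.

For $i\in S$, define
\[
\ell_i=\exp(s_it_ia_i^2-s_i^2a_i^2/2),\qquad\zeta_i=\theta_i-(1-\theta_i)\frac{p\ell_i}{1-p}.
\]
By \eqref{A2}, $\ell_i\le e^{9c_2^2u}\le p^{-1/2}$, and so $\E\zeta_i^2\le3p$ for large $m$. Let $y$ be the source observation, $\tilde z$ the output of a kernel applied to $y$, and $z$ the target observation. Put $\bar\zeta_i=\E(\zeta_i\mid y_i)$, which is positive exactly when $y_i>t_ia_i$. Consider
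\[
\Gamma_1=\sum_{i\in S}x_i\zeta_i1\{z_i>t_ia_i\},\qquad
\Gamma_0=\sum_{i\in S}x_i(\bar\zeta_i)_++\sum_{i\in S}x_i(\zeta_i-\bar\zeta_i)1\{\tilde z_i>t_ia_i\}.
\]
Given $(y,\tilde z)$, the terms of the last sum are independent and centred. The other two sums have independent terms. So both variances are at most $Ce'$, while
\[
\E\Gamma_1-\E\Gamma_0=p\sum_{i\in S}x_i\big\{\tfrac12-\Phi(-(t_i-s_i)a_i)\big\}\ge ce' .
\]
Under any coupling, $\Gamma_1\le\Gamma_0$ whenever the pairs $(\theta,\tilde z)$ and $(\theta,z)$ agree. But the Cauchy--Schwarz inequality gives
\[
\PP(\Gamma_1>\Gamma_0)\ge\frac{\{\E(\Gamma_1-\Gamma_0)\}^2}{\E(\Gamma_1-\Gamma_0)^2}\ge c\min(e',1).
\]
The error of the kernel is therefore at least $c\min(e',1)$.
\end{proof}

\subsection{Factor models and equicorrelation:}

Let $X=Z+BQ$, where $B$ is a known $m\times k$ matrix, $Z\sim N(\mu,\sigma^2I)$, and $Q\sim N(0,I_k)$ is independent of $(\mu,Z)$. Then $\Omega=\sigma^{-2}(I-P)$, with $P=B(\sigma^2I+B'B)^{-1}B'$. We call the factors \emph{well spread} if
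\[
k=o(m),\qquad B'B\succeq\sigma^2I_k,\qquad\max_iP_{ii}=O(k/m).
\]

\begin{crlry}\label{factor}
Let $p\to0$ and $2\le\tau^2/\sigma^2=O(\log(1/p))$.
\begin{enumerate}
\item[(a)] With $k$ well spread factors, $X$ is asymptotically Bayes equivalent to some product experiment if and only if $k=o(\sqrt u/p)$. If $mp\ge u^2$, the same condition is necessary and sufficient for equivalence to $Z$.
\item[(b)] In the equicorrelated model, $X$ and $Z$ are asymptotically Bayes equivalent for every sequence $\rho_m\in[0,1)$.
\end{enumerate}
\end{crlry}
\begin{proof}
In both cases $0\preceq P\prec I$ and $\max_{i,j}|P_{ij}|\to0$, so Assumption \ref{asm} holds. Also $\gamma_i=(1-P_{ii})^{-1/2}$.

In (a), $P$ has $k$ eigenvalues in $[1/2,1)$ and $\sum_iP_{ii}^2=O(k^2/m)=o(k)$. Hence $\|R\|_F^2\asymp k$, so that
\[
d_m\asymp\frac{pk}{\sqrt u},\qquad e_m=O\Big(\frac{puk^2}m\Big)=O\Big(\frac{u^2d_m^2}{mp}\Big).
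\]
In (b), all entries of $P$ are equal and lie in $[0,1/m]$. Hence $d_m=O(p/\sqrt u)$ and $e_m=O(pu/m)$. Theorems \ref{main} and \ref{latent} give both parts.
\end{proof}

Other examples are equally direct under \eqref{A2}. For independent equicorrelated blocks of size $b\ge2$ with a fixed $\rho\in(0,1)$, we have $\|R\|_F^2\asymp m/b$. A reduction to independence then exists exactly when $b\sqrt u/(mp)\to\infty$. For an AR(1) sequence with a fixed nonzero coefficient, $\|R\|_F^2\asymp m$, and a reduction exists exactly when $mp=o(\sqrt u)$.

\subsection{Transfer of error control and $ABOS$:}

Let $\delta_0$ and $\delta_A$ be the losses for each type $I$ and each type $II$ error. A rule is ABOS in an experiment if the ratio of its risk to the Bayes risk of that experiment tends to $1$.

\begin{thm}\label{transfer}
Let Assumption \ref{asm} hold, and suppose $\epsilon_m=\sqrt{d_m+e_m}\to0$. Let $\varphi$ be any multiple testing rule designed for the independent statistics $Z_i/\sigma_i$.
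\begin{enumerate}
\item[(a)] Every prior averaged error rate defined by a loss in $[0,1]$, including $FDR$, $FWER$ and $k$-$FWER$, changes by at most $C\epsilon_m$ when $\varphi$ is applied to $U$, for large $m$.
\item[(b)] Suppose also that $\liminf mp>0$ and that $\delta_0/\delta_A$ is bounded away from $0$ and $\infty$. Then the Bayes risks based on $X$ and on $Z$ have ratio tending to $1$. Choose $L_m\to\infty$ with $L_m\epsilon_m\to0$, and cap $\varphi$ by rejecting nothing whenever it would make more than $L_mmp$ rejections. If $\varphi$ is ABOS for $Z$, then the capped rule applied to $U$ is ABOS for $X$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is immediate from Theorem \ref{latent}. For (b), normalise $\delta_A=1$ and let $n=\sum_i\theta_i$, so that $\E n^2=O((mp)^2)$.

In either experiment, consider a rule with risk at most $2mp$. This includes the Bayes rule and, eventually, every ABOS rule, because rejecting nothing has risk $mp$. Such a rule makes $O(mp)$ rejections on average. The cap therefore operates with probability $O(1/L_m)$, and by the Cauchy--Schwarz inequality it adds $O(mp/\sqrt{L_m})$ to the risk.

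The capped rule has loss at most $\delta_0L_mmp+n$. Since $X\mapsto U$ is invertible, the rule can be moved to the other experiment. By Theorem \ref{latent}, this changes its risk by $O(mp(L_m\epsilon_m+\sqrt{\epsilon_m}))=o(mp)$. So the Bayes risks of $X$ and $Z$ differ by $o(mp)$, and the same holds for $X$ and $\cG(I)$.

It remains to see that these risks are of order $mp$. In $\cG(I)$, for large $m$, the Bayes rule accepts $H_{0i}$ whenever $Y_i^2\le\log(1/p)$. Under the alternative this event has probability at least $c$, by \eqref{A2}. Hence the Bayes risk is at least $cmp$.
\end{proof}

For example, under the conditions of the theorem, the $BH$ rule at level $\alpha$ applied to the $p$-values $2\Phi(-|U_i|)$ has prior averaged $FDR$ equal to $(1-p)\alpha+O(\sqrt{d_m})$. When the $\sigma_i$ are equal, as in Corollary \ref{factor}, $Z$ follows the model of \cite{bogdan}. Their ABOS theorems for $BFDR$ control, the Bonferroni correction and $BH$ then carry over through part (b), with no separate analysis of the individual rules.

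\section{Discussion:}\label{s5}

The possibility of reducing a sparse problem to an independent one is governed by partial correlations, and the size of the marginal correlations is a poor guide. Equicorrelation close to $1$ can be removed. A mild AR(1) dependence cannot, once the expected number of signals is of order $\sqrt u$. The effects responsible are those comparable to the noise. Corollary \ref{betamin} shows that without them any dependence satisfying \eqref{A1} can be removed, even when the expected number of signals is a small power of $m$.

The necessity statement concerns the experiment indexed by the effects. It does not say that a particular testing risk must change when $d_m\not\to0$. Losses depending on $\theta$ alone may tolerate more dependence, and we have not determined the boundary for that coarser experiment. Our upper bound is an average over the prior, so it holds for all effect vectors outside a set of vanishing prior probability, but it is not uniform over sparse vectors. The lower bounds hold a fortiori for the usual Le Cam distance.

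We have taken $\Sigma$ to be known. The bound on $\lambda_{\max}(G)$ also excludes negative equicorrelation with $(m-1)\rho\to-1$, where one linear combination of the effects is observed with unbounded precision. Removing either restriction would need further arguments.

\end{document}
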